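# A Short Proof of the Tight f-Divergence Bound on the Classification Error Mismatch

Claude

*Autonomous unpublished manuscript*

***Abstract*—A classifier that maximizes a model distribution instead of the true distribution can lose accuracy compared to the *Bayes* classifier. Schlüter et al. showed that every *f-divergence* between the two joint distributions is at least $\frac12(f(1+\Delta)+f(1-\Delta))$, where $\Delta$ is the accuracy lost, and that this bound is tight. In this work, a short proof of their theorem is given. Rescaling the model does not change its decisions, so $\Delta$ is bounded by the variational distance between the true distribution and every nonnegative multiple of the model. The theorem follows by bounding $f$ from below by two of its supporting lines. The proof covers continuous observations and arbitrary convex $f$, and needs no aggregation of probabilities or reduction to two classes.**

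## I. Introduction

The decision rule with the smallest probability of error is *Bayes*' rule, which depends on the true joint distribution of observations and classes. A practical classifier has only a model of this distribution. It is therefore of interest how much accuracy can be lost at a given divergence between model and truth. After first bounds by Ney [6] and a partial proof in [7], Schlüter, Nussbaum-Thom, Beck, Alkhouli, and Ney [11] gave the tight answer for all *f-divergences*.

Both [11] and the later work [12] note that the *Kullback-Leibler* bounds obtained through the total variational distance are not tight, and their proofs take a longer route. In this work, it is shown that the elementary route through the variational distance does give the tight bound, for every $f$, once the model is multiplied by a suitable constant. Sec. II fixes the notation and reviews the earlier proofs. Sec. III contains the theorem and the new proof. Sec. IV lists the constant for the common divergences.

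## II. Existing Error Bounds and Their Proofs

Let $\mathcal X$ be an observation space with a $\sigma$-finite measure $dx$, and let $\mathcal C$ be a finite or countable set of at least two classes. Let $pr(x,c)$ and $q(x,c)$ be the true and the model joint probability densities. The *Bayes* rule and the mismatched rule are

$$c_{pr}(x):=\arg\max_c pr(x,c),\qquad c_q(x):=\arg\max_c q(x,c),$$

with ties resolved in any measurable way. The accuracy mismatch is the difference between their probabilities of a correct decision:

$$\Delta:=\int_{\mathcal X}\big[pr(x,c_{pr}(x))-pr(x,c_q(x))\big]\,dx\ \in[0,1].$$

For a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, the *f-divergence* is written, with the argument order of [11], as

$$D_f(q\|pr):=\int_{\mathcal X}\sum_c q(x,c)\,f\Big(\frac{pr(x,c)}{q(x,c)}\Big)\,dx .$$

Zeros are treated by the usual conventions [5]: $f(0):=\lim_{u\to0^+}f(u)$, $\,0f(0/0):=0$, and $0f(p/0):=\lim_{\eta\to0^+}\eta f(p/\eta)$ for $p>0$. The value $+\infty$ is allowed.

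For $t\ge0$, define the scaled variational distance

$$V_t:=\int_{\mathcal X}\sum_c\big|pr(x,c)-t\,q(x,c)\big|\,dx .$$

The total variational distance is $V_1$. It satisfies $\Delta\le V_1$ [6], [11], which can be combined with inequalities of *Pinsker* type. For the *Kullback-Leibler* distance, even the best such inequality does not give a tight bound on $\Delta$.

The proof of the tight bound in [11] first permutes the class labels for each observation, and equalizes probabilities where the two rules agree. It then integrates out the observation by *Jensen*'s inequality, and aggregates classes until two-point distributions remain. A further aggregation with auxiliary masses moves the two-point model to $(\frac12,\frac12)$.

The simplest earlier proof known to us is due to Yang, Eminyan, Schlüter, and Ney [12], who avoid the permutation by working at a single observation. They again aggregate to two-point distributions. The model is then moved to $(\frac12,\frac12)$ using two estimates of difference quotients of $f$ and the nonnegativity of the bound. For the *Kullback-Leibler* distance, they pass to joint distributions by convexity and the chain rule.

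Both proofs thus reduce the distributions to two points and then solve the two-point problem. Citing the data processing inequality would shorten the first task, but leave the second. The proof below needs neither.

Its ingredients have well-known antecedents. Sec. III-A is the argument for $\Delta\le V_1$ with a free factor inserted, and it is classical that such plug-in bounds hold for unnormalized estimates [2, Sec. 2.5]. Up to normalization, the $V_t$ are the elementary divergences in the integral representation of *f-divergences* [8], [5]. They were used to bound $D_f$ from below by Reid and Williamson [9] and by Sason [10]. Testing an inequality for all convex functions on the functions $|u-t|$ is a standard idea from the theory of majorization [4]. Two-point lower bounds from an absolute deviation appear in [1], and the expression $f(1+v)+f(1-v)$ occurs in a related inequality of Guntuboyina [3, Cor. II.3]. None of these results is assumed here. The contribution is the observation that one rescaling of the model, at the crossing point of two supporting lines, proves the bound of [11].

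## III. The Tight Error Bound based on Supporting Lines

*Theorem 1 (Schlüter et al. [11]):* For all joint probability densities $pr$ and $q$, and every convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$,

$$D_f(q\|pr)\ \ge\ \frac12\Big(f(1+\Delta)+f(1-\Delta)\Big). \tag{1}$$

The bound is tight at every $\Delta\in[0,1]$. Specifically, let $\lambda\in[\frac12,1]$ and $c_1\ne c_2$. Let all class conditionals equal one density $w$,

$$pr'(x|c)=q'_\epsilon(x|c)=w(x),$$

and let the class priors be

$$pr'(c)=\begin{cases}\lambda&c=c_1\\ 1-\lambda&c=c_2\\ 0&\text{otherwise,}\end{cases}\qquad q'_\epsilon(c)=\begin{cases}\frac12-\epsilon&c=c_1\\ \frac12+\epsilon&c=c_2\\ 0&\text{otherwise.}\end{cases}$$

Then $\Delta=2\lambda-1$ for $0<\epsilon<\frac12$, and (1) becomes an equality in the limit $\epsilon\to0^+$. Equality also holds at $\epsilon=0$ if the model's ties are resolved in favor of $c_2$.

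*Proof:* First, $\Delta$ is bounded by every $V_t$. Then $D_f$ is bounded from below in terms of a single $V_t$. The only property of $f$ used for this is that at each $v>0$ it has a supporting line, i.e. an affine function $\ell\le f$ with $\ell(v)=f(v)$.

### A. Rescaling the Model

Let $t\ge0$ and $r:=pr-tq$. Since $q(x,c_q(x))\ge q(x,c_{pr}(x))$,

$$pr(x,c_{pr}(x))-pr(x,c_q(x))\ \le\ r(x,c_{pr}(x))-r(x,c_q(x))\ \le\ \sum_c|r(x,c)|,$$

where the middle term is zero if the two decisions agree. Integration over $x$ gives

$$\Delta\le V_t\qquad\text{for all }t\ge0. \tag{2}$$

### B. Lower Bound from Two Supporting Lines

Let $0\le d\le\Delta$ with $d<1$, and let $\ell_-$ and $\ell_+$ be supporting lines of $f$ at $1-d$ and $1+d$. Each line is at least as high as the other at its own point of contact, so they meet at some $t\in[1-d,1+d]$. Their maximum therefore has the form

$$g(u):=\frac{\ell_+(u)+\ell_-(u)}2+\frac{|\ell_+(u)-\ell_-(u)|}2=a+bu+s|u-t|,\qquad s\ge0 .$$

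We have $f\ge g$, with equality at $1\pm d$. Hence, at every $(x,c)$,

$$q\,f(pr/q)\ \ge\ a\,q+b\,pr+s\,|pr-tq| .$$

This extends by a limit to points where one density vanishes, and reads $0\ge0$ where both do. Summing over $c$ and integrating over $x$ gives

$$\begin{aligned}
D_f(q\|pr)&\ \ge\ a+b+s\,V_t\\
&\ \ge\ a+b+s\,d &&\text{(Ineq. (2) and } d\le\Delta)\\
&\ =\ \tfrac12\big(g(1+d)+g(1-d)\big) &&(\text{since } |1+d-t|+|1-d-t|=2d)\\
&\ =\ \tfrac12\big(f(1+d)+f(1-d)\big).
\end{aligned}$$

Take $d=\Delta$, or let $d\to1^-$ if $\Delta=1$. This proves (1).

### C. Tightness

For the distributions in the theorem, the *Bayes* accuracy is $\lambda$. The model decides for $c_2$ wherever $w(x)>0$, so its accuracy is $1-\lambda$, and $\Delta=2\lambda-1$. Furthermore,

$$D_f(q'_\epsilon\|pr')=\Big(\frac12-\epsilon\Big)f\Big(\frac{\lambda}{\frac12-\epsilon}\Big)+\Big(\frac12+\epsilon\Big)f\Big(\frac{1-\lambda}{\frac12+\epsilon}\Big).$$

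Both at $\epsilon=0$ and in the limit $\epsilon\to0^+$, this equals

$$\tfrac12\big(f(2\lambda)+f(2-2\lambda)\big)=\tfrac12\big(f(1+\Delta)+f(1-\Delta)\big).\qquad\blacksquare$$

*Note on the statement:* In [11], the condition on the class conditionals is written as $q'(x|c)=pr'(x|c)$, and the decisions are read off the priors. Theorem 1 makes explicit that $c_1$ and $c_2$ share one conditional density, which cannot be omitted. With conditionals $w_1$ and $w_2$, the divergence is unchanged. In the limit $\epsilon\to0^+$, both rules choose $c_1$ where $w_1>w_2$, and elsewhere the integrand of $\Delta$ is at most $(2\lambda-1)w_1$. Thus $\Delta\le(2\lambda-1)\int\min(w_1,w_2)\,dx$. The right side of (1) is convex in $\Delta$, vanishes at $0$, and is finite for $\Delta<1$. So, unless the divergence is zero, equality forces $w_1=w_2$ almost everywhere.

## IV. Exemplary Scale Factors

The proof does not require the value of the crossing point $t$. Computing it, however, shows when the unscaled bound $\Delta\le V_1$ already suffices. The bounds below are those of [11]. Throughout, $d=\Delta\in(0,1)$ and $L:=\log\frac{1+\Delta}{1-\Delta}$.

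### A. Kullback-Leibler

For $f(u)=u\log u$, the two tangents cross at $t=2\Delta/L<1$, and

$$D_{\mathrm{KL}}(pr\|q)\ge\tfrac12\big[(1+\Delta)\log(1+\Delta)+(1-\Delta)\log(1-\Delta)\big].$$

### B. Reversed Kullback-Leibler

For $f(u)=-\log u$, they cross at $t=(1-\Delta^2)L/(2\Delta)<1$, and

$$D_{\mathrm{KL}}(q\|pr)\ge-\tfrac12\log(1-\Delta^2).$$

### C. Hellinger

For $f(u)=(\sqrt u-1)^2$, they cross at $t=\sqrt{1-\Delta^2}<1$, and

$$D_f(q\|pr)\ge2-\sqrt{1+\Delta}-\sqrt{1-\Delta}.$$

### D. Chi-Squared and Total Variational Distance

For $f(u)=|u-1|^\alpha$ with $\alpha\ge1$, symmetry gives $t=1$, and

$$D_f(q\|pr)\ge\Delta^\alpha .$$

This covers the $\chi^2$-distance ($\alpha=2$) and the total variational distance ($\alpha=1$). For this family no rescaling is needed. In the first three examples, the proof uses Ineq. (2) at some $t<1$, which is information that the bound $\Delta\le V_1$ discards.

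## V. Conclusion

In this work, the tight *f-divergence* bound on the accuracy mismatch was derived in its full generality from two pointwise inequalities. The first gives $\Delta\le V_t$ for every $t\ge0$ and does not involve $f$. The second bounds $f$ by two supporting lines and does not involve the decision rules. Together they replace the reduction to two-point distributions, and the analysis of that case, on which the proofs in [11] and [12] rely.
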